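\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eff}{\mathcal E}
\newcommand{\st}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}
\title{The Price of a Unimodal Prior in Thompson Sampling\\ with Clustered Gaussian Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Liu, Shi and Li bound the regret of two-level Thompson Sampling on clustered Gaussian arms under Strong Dominance, and give a smaller bound when every cluster is also unimodal. We determine how far these bounds improve when the Gaussian prior itself is conditioned on the assumptions. The regret divided by $\log T$ then converges, almost surely and in mean, to a constant that we identify and that is at most one ninth of theirs. Unimodality, however, is no longer always a gain. With clusters of $m$ arms, the unimodal prior misses the Graves--Lai lower bound by a worst-case factor $\Theta(m^2)$. Moreover, adding the true assumption of unimodality to the prior can multiply the regret by a factor of order $m^{3/2}/\sqrt{\log m}$, and this order is sharp. The proofs identify the limiting allocation inside a cluster with the zero spacings of a polynomial.
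\end{abstract}

\section{Introduction}
The direct way to give Thompson Sampling a structural assumption is to build it into the prior. Zhao et al.\ \cite{zhao} consider two assumptions on clustered Gaussian arms. Under \emph{Strong Dominance}, every arm of the optimal cluster beats every arm outside it. Under \emph{Unimodality}, the means in each cluster rise and then fall. Their algorithm TSCG uses the first assumption and UTSCG uses both. The two algorithms keep independent Gaussian beliefs and put the structure in the selection rule. In their bounds, Unimodality lowers the cost of the optimal cluster and leaves the leading cost of the other clusters unchanged.

Once the prior carries the structure, the two assumptions interact, and the second can undo much of the benefit of the first. Two examples from beam selection show the effect.

\st{Example 1: Three beams per frequency.}
Let each frequency be a cluster with one central main lobe and two equal side lobes, and suppose that Strong Dominance holds. On every such instance, a sampler told both assumptions has a strictly larger regret coefficient than a sampler told only Strong Dominance.

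\st{Example 2: A large codebook.}
Under Strong Dominance, one bad beam rules out its whole frequency. Doing so with a beam of gap $\Delta$ costs about $2\log T/\Delta$, so the worst beam is the cheapest one to test. Under Unimodality the worst beam lies at an end of the codebook. But a sampler plays the peak of its posterior sample, and a random unimodal sequence seldom peaks at an end. Among $m$ nearly equal beams, an end beam receives a share of about $\pi^2/(2m^2)$ of the pulls, rather than $1/m$.

\medskip
Section 2 gives the model. Section 3 computes the regret, Section 4 compares it with the lower bound, and Section 5 finds the price of Unimodality. Section 6 returns to the examples and Section 7 concludes. Full proofs are in the appendices.

\subsection{Related Work}
\subsubsection{Bandits with hierarchical structures}
Two-level policies go back to \cite{pandey}. Two-level Thompson Sampling under Strong Dominance is studied in \cite{carlsson} for Bernoulli arms and in \cite{zhao} for Gaussian arms. The closest work to ours is that of Jedor, Lou\"edec and Perchet \cite{jedor}. They compute the Graves--Lai bound \cite{graves} under Strong Dominance and observe that it calls for playing the worst arm of each dominated cluster. They also propose, without a regret guarantee, to sample from the posterior conditioned on dominance. They call this Murphy Sampling, after a pure-exploration rule whose limiting proportions were found in \cite{murphy}. It is our baseline. None of these papers analyzes a posterior conditioned on Unimodality.

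\subsubsection{Unimodal bandits}
With a single unimodal cluster, only the neighbors of the best arm contribute to the optimal coefficient \cite{combes}. This coefficient is attained by leader-based Thompson Sampling \cite{paladino,trinh} and, almost surely, by the profile-likelihood sampler of Wang \cite{mints}. In a related model with order constraints, experiments show that more constraints help \cite{lob}. Thompson Sampling is known to be capable of missing the lower bound in linear bandits \cite{end}. We are not aware of an earlier sharp bound on the harm done to it by a correct shape constraint.

\subsection{Main Contributions}
\begin{enumerate}
\item We find the exact regret coefficient of Thompson Sampling with a Gaussian prior conditioned on Strong Dominance and Unimodality (Theorem 1).
\item We show that its worst ratio to the lower bound is $\Theta(m^2)$, with an exactly solvable family attaining this order (Theorem 2).
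\item We show that its worst ratio to the coefficient of the same sampler without Unimodality is $\Theta(m^{3/2}/\sqrt{\log m})$ (Theorem 3).
\end{enumerate}

\section{System Model}
\subsection{Gaussian Arms}
There are $n$ arms, partitioned into at least two known clusters. Each cluster has a known linear order. Arm $i$ gives independent $N(\mu_i,1)$ rewards. The optimal arm $i^*$ has mean $\mu^*$ and lies in cluster $C^*$. We write $\Delta_i=\mu^*-\mu_i$ and $\Delta_C=\max_{i\in C}\Delta_i$.

\subsection{Arm configurations}
A vector $x\in\mathbb R^m$ is \emph{unimodal with mode $j$} if $x_1<\dots<x_j>\dots>x_m$. The mode may be $1$ or $m$.

\st{Assumption 1} (Strong Dominance) The optimal arm is unique, and $\min_{i\in C^*}\mu_i>\max_{i\notin C^*}\mu_i$.

\st{Assumption 2} (Unimodality) The vector of means in each cluster is unimodal.

\medskip
Let $\Theta^D$ be the set of mean vectors satisfying Assumption 1, and $\Theta^U$ the set satisfying both. These sets are open. The true $\mu$ always lies in $\Theta^U$.

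\subsection{Regret Minimization}
Let $N_i(T)$ count the pulls of arm $i$ in $T$ rounds, and let $R(T)=\sum_i\Delta_iN_i(T)$. Let $\mathcal N^U$ be the set of neighbors of $i^*$ in $C^*$, and let $\mathcal N^D=C^*\setminus\{i^*\}$.

Suppose a policy has $\E R(T)=o(T^a)$ for all $a>0$ throughout $\Theta^U$. The Graves--Lai inequality \cite{graves} states that
\[
\sum_i\E N_i(T)(\mu_i-\mu_i')^2\ge(2-o(1))\log T
\]
for every $\mu'\in\Theta^U$ with $\mu'_{i^*}=\mu^*$ and a different optimal arm. As in \cite{combes,jedor}, lift one neighbor of $i^*$, or one whole cluster, just above $\mu^*$. This gives the benchmark
\begin{equation}
\liminf_{T\to\infty}\frac{\E R(T)}{\log T}\ge\Gamma_{\rm LB}:=\sum_{i\in\mathcal N^U}\frac2{\Delta_i}+\sum_{C\ne C^*}\frac2{\Delta_C}.
\end{equation}

\section{Thompson Sampling with a Conditioned Gaussian Prior}
For $X\in\{D,U\}$, TS-$X$ is exact posterior sampling for the prior $N(0,I_n)$ conditioned on $\Theta^X$.

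\begin{algorithm}[h]
\caption{Thompson Sampling with a conditioned Gaussian prior (TS-$X$)}
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\dots$}
\STATE Set $\nu_i=N_i(t)+1$, and let $\hat\mu_i$ be the total reward of arm $i$ divided by $\nu_i$.
\STATE Draw $\theta$ from $Q_t=\bigotimes_iN(\hat\mu_i,1/\nu_i)$ conditioned on $\Theta^X$.
\STATE Play $\arg\max_i\theta_i$ and observe its reward.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A dominated cluster is played only when all its sampled means exceed all sampled means outside it. The overshoots then decide which arm is played. For a cluster of $m$ arms, let $A_j^D$ be the set of $x\in(0,\infty)^m$ with strict maximum at $j$. Let $A_j^U\subseteq A_j^D$ consist of the unimodal ones. For $r\in(0,\infty)^m$ put
\[
Z_j^X(r)=\int_{A_j^X}e^{-r\cdot x}\,dx .
\]
We write $\E_j$ for expectation under the density on $A_j^X$ proportional to $e^{-r\cdot x}$.

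\st{Lemma 1} Let $X=U$. Put $s_k=r_1+\dots+r_k$ with $s_0=0$, $I_j=[s_{j-1},s_j]$, $\omega(z)=\prod_{k=0}^m(z-s_k)$ and $Z_0=Z_{m+1}=0$.
\begin{enumerate}
\item[(a)] $Z_k+Z_{k+1}=1/|\omega'(s_k)|$ for $0\le k\le m$.
\item[(b)] $|\omega|\le r_j/(2Z_j)$ on $I_j$.
\item[(c)] Put $y_k=|x_k-x_{k+1}|$, where $x_0=x_{m+1}=0$. Let $\psi\ge0$ be nondecreasing with at most linear growth, and let $1\le l<m$. Then $\E_{l+1}\psi(y_k)\ge\E_l\psi(y_k)$ if $k>l$, and the reverse holds if $k<l$.
\item[(d)] The matrix $M_{ji}=-\partial\log Z_j/\partial r_i$ satisfies $a^\top Ma\ge0$ for all $a\in\mathbb R^m$.
\end{enumerate}

\st{Lemma 2} For each $X$ and each $\Delta\in(0,\infty)^m$, there is a unique positive probability vector $\rho=\rho^X(\Delta)$ with
\begin{equation}\label{fp}
\rho_j/Z_j^X(\rho)\ \propto\ \Delta_j\qquad(1\le j\le m).
\end{equation}
The map $\rho^U$ is smooth.

\medskip
Define the \emph{efficiency}
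\[
\eff_X(\Delta)=\frac{\sum_j\rho^X_j(\Delta)\Delta_j}{\max_j\Delta_j}\in(0,1].
\]
We write $\eff_X(C)$ when $\Delta$ is the gap vector of cluster $C$.

\st{Theorem 1} Under Assumptions 1 and 2, TS-$X$ satisfies
\begin{equation}
\frac{R(T)}{\log T}\longrightarrow\Gamma_X:=\sum_{i\in\mathcal N^X}\frac2{\Delta_i}+\sum_{C\ne C^*}\frac{2}{\Delta_C\,\eff_X(C)}
\end{equation}
almost surely and in $L^1$. The share of arm $j$ in the regret of a dominated cluster tends almost surely to $\rho_j^X$.

\st{Remark} The coefficients stated for TSCG ($X=D$) and UTSCG ($X=U$) in \cite[Theorems 2 and 3]{zhao} are
\[
\sum_{i\in\mathcal N^X}\frac{18}{\Delta_i}+\sum_{C\ne C^*}\frac{18\Delta_C}{(\Delta_C')^2},\qquad \Delta_C'=\min_{i\in C^*}\mu_i-\max_{i\in C}\mu_i .
\]
Since $\Delta_C\ge\Delta_C\eff_X(C)\ge\min_{i\in C}\Delta_i\ge\Delta_C'$, our $\Gamma_X$ is at most one ninth of this. It also does not involve the separation $\Delta'_C$, so the improvement is unbounded. Our proofs do not use the results of \cite{zhao}.

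\st{Proof outline for Theorem 1:} All arms of a dominated cluster have the same exponential rate of posterior decay. Their relative probabilities are therefore set by the prefactors $Z_j$, and their counts form a nonlinear urn. Lemma 1(d) supplies a Lyapunov function that drives this urn to the solution of \eqref{fp}.

\section{Distance from the Lower Bound}
Call $\Delta\in(0,\infty)^m$ \emph{admissible} if $-\Delta$ is unimodal. Each admissible vector is the gap vector of a dominated cluster in a two-cluster instance with $C^*=\{i^*\}$. Let $\mathcal I_m$ be the set of instances that satisfy both assumptions and have at most $m$ arms per cluster.

\st{Theorem 2} Every admissible $\Delta$ has $\eff_U(\Delta)\ge(m+1)^{-2}$. With $\vartheta=\pi/(m+3)$, the strictly decreasing gaps
\begin{equation}\label{profile}
\Delta_j\propto\frac1{\bigl(\cos\vartheta-\cos((j+2)\vartheta)\bigr)\bigl(\cos2\vartheta-\cos((j+2)\vartheta)\bigr)}
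\end{equation}
have $\rho_j^U\propto\sin((j+2)\vartheta)$ and $\eff_U\sim5\pi^2/(2m^2)$. Hence
\[
\Bigl(\frac2{5\pi^2}-o(1)\Bigr)m^2\le\sup_{\mathcal I_m}\frac{\Gamma_U}{\Gamma_{\rm LB}}\le(m+1)^2 .
\]

\st{Proof outline for Theorem 2:} By Lemma 1, the cumulative regret shares are the zeros of a polynomial whose size between consecutive zeros is bounded by the gaps. Markov's inequality then bounds the share of the worst arm from below. The example comes from Chebyshev nodes with the first two removed.

\section{The Price of Unimodality}
The baseline always has $\eff_D\ge1/m$ (Fact 3 below). So the gaps \eqref{profile} already make TS-$U$ worse than TS-$D$ by a factor of order at least $m$. The largest possible factor is greater.

\st{Theorem 3} There are absolute constants $c,c'>0$ such that, for all $m\ge2$,
\[
c\,\frac{m^{3/2}}{\sqrt{\log m}}\ \le\ \sup_{\mathcal I_m}\frac{\Gamma_U}{\Gamma_D}\ \le\ c'\,\frac{m^{3/2}}{\sqrt{\log m}} .
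\]

The example behind the lower bound uses a comparison between a cluster and its initial segment.

\st{Lemma 3} Let $\Delta\in(0,\infty)^m$ and $k<m$. Let $s_h$ and $\tilde s_h$ be the partial sums of $\rho^U(\Delta)$ and $\rho^U(\Delta_1,\dots,\Delta_k)$. Then $s_h\le s_k\tilde s_h$ for all $h\le k$.

\st{Proof outline for Theorem 3:}
\begin{enumerate}
\item Take $k\approx\sqrt{m\log m}$ arms with the gaps \eqref{profile}, followed by $m-k$ arms with gaps about $e^{-k}$ times the largest. TS-$D$ gives the worst arm a share of order at least $1/k$. The efficiency of TS-$U$ remains of order $m^{-2}$.
\item Conversely, if TS-$D$ gives some arm a much larger share, then almost all gaps are extremely small. The polynomial for TS-$U$ then has few zeros near its ends, which improves Markov's inequality by a matching factor.
\end{enumerate}

\section{Worked Examples}
\subsection{Three beams per frequency}
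Let $\Delta\propto(1,g,1)$ with $0<g<1$. By symmetry and uniqueness, $\rho^X\propto(1,y_X,1)$. At $r=(1,y,1)$,
\[
Z_1^U=\frac1{(1+y)(2+y)},\qquad Z_1^D=\frac{3+y}2Z_1^U,\qquad Z_2^U=Z_2^D=\frac2yZ_1^U .
\]
So \eqref{fp} reads $g=y_U^2/2=y_D^2(3+y_D)/4$, which gives $y_U>y_D$. The efficiency $(2+gy)/(2+y)$ decreases in $y$. If the optimal arm is the middle of three, then $\mathcal N^U=\mathcal N^D$. Thus $\Gamma_U>\Gamma_D$ in Example 1.

\subsection{A large codebook}
For equal gaps, $\rho^D$ is uniform by symmetry, while Appendix E gives
\[
\rho_j^U=\tan\frac{\pi}{2(m+1)}\,\sin\frac{j\pi}{m+1}.
\]
By continuity, nearly flat admissible clusters approach this sine law. It gives $\rho_1^U\sim\pi^2/(2m^2)$, as claimed in Example 2.

\section{Discussions}
Conditioning the prior removes the dependence on cluster separation from the coefficients of \cite{zhao}. It does not reach the lower bound, and it can reverse the ranking of the dominance-only and unimodal methods. Unimodality helps in the optimal cluster, where the task is to find a peak. It can hurt in a dominated cluster, where the task is to exhibit one bad arm.

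Theorems 1--3 concern exact posterior sampling, not TSCG and UTSCG themselves. They take $T\to\infty$ on a fixed instance. The extremal instances of Theorem 3 have very small gaps, whereas the gaps \eqref{profile} span only a factor $O(m^4)$. Finite-time versions and the sharp leading constants in Theorems 2 and 3 remain open.

\appendix
\section{Definitions}
We write $|r|=\sum_ir_i$, use $\circ$ for the coordinatewise product, and put $p_j(r)=Z_j(r)/\sum_iZ_i(r)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants, which are absolute in Appendices E and G.

\st{Fact 1} (Markov and Chebyshev inequalities; see \cite{be}) Let $F$ be a real polynomial of degree at most $d$ with $|F|\le1$ on an interval of length $\ell$. Then $|F'|\le2d^2/\ell$ on that interval. At a real point at distance $y$ from the interval,
\[
|F|\le\mathsf T_d(1+2y/\ell)=\cosh\bigl(2d\operatorname{arsinh}\sqrt{y/\ell}\bigr)\le e^{2d\sqrt{y/\ell}},
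\]
where $\mathsf T_d$ is the Chebyshev polynomial.

\st{Fact 2} For both $X$, the function $Z_j$ is smooth, decreasing and homogeneous of degree $-m$. Under $\E_j$, the variable $r\cdot x$ has the Gamma$(m,1)$ law. Also
\begin{equation}\label{crude}
\frac1{r_j|r|^{m-1}}\le Z_j(r)\le\frac{(m-1)!}{r_j^m}.
\end{equation}

\emph{Proof.} The first two claims follow from the definition and the fact that $A_j$ is a cone. For the lower bound, $A_j$ contains a cone $x_{\sigma_1}>\dots>x_{\sigma_m}>0$ with $\sigma_1=j$, whose integral is $\prod_k(r_{\sigma_1}+\dots+r_{\sigma_k})^{-1}$. For the upper bound, all other coordinates lie in $(0,x_j)$.

\st{Fact 3} Let $\rho=\rho^D(\Delta)$ and
\[
H(v)=\int_0^\infty\frac{\prod_i(1-e^{-\rho_ix})}{e^{vx}-1}\,dx .
\]
Then $\Delta_j\propto1/H(\rho_j)$. If $\Delta_j\ge\Delta_i$, then $1\le\rho_j/\rho_i\le\Delta_j/\Delta_i$. In particular $\eff_D\ge\max_j\rho_j\ge1/m$.

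\emph{Proof.} Integrating out the coordinates other than $x_j$ gives $Z_j^D(\rho)/\rho_j=H(\rho_j)/\prod_i\rho_i$. Both $H(v)$ and $vH(v)$ are strictly decreasing.

\st{Fact 4} (Waiting times; compare \cite{fan}) Let $N(t)$ count the occurrences of an event in $t$ rounds, and let $\pi(t)$ be its conditional probability in the next round. Suppose that almost surely $N(t)\to\infty$ and $\log\pi(t)\sim-\kappa N(t)$, with $\kappa>0$. Then $N(t)\sim\kappa^{-1}\log t$ almost surely.

\emph{Proof.} Let $\Lambda_k=\sum_{t:N(t)=k}\pi(t)$, so that $\E\Lambda_k\le1$. The expected number of occurrences at level $k$ while this running sum is at most $x$ is at most $x$. Hence $\PP(\Lambda_k\le x)\le x$. By Borel--Cantelli, $k^{-2}\le\Lambda_k\le k^2$ eventually. So the time spent at level $k$ is $e^{(\kappa+o(1))k}$.

\section{Proof of Lemma 1}
Summation by parts gives $r\cdot x=\sum_{k=0}^m(s_k-z)(x_k-x_{k+1})$ for every real $z$. Therefore
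\begin{equation}\label{parts}
r\cdot x=\sum_{k=0}^m|s_k-z|\,y_k\qquad(x\in A_j,\ z\in I_j).
\end{equation}

(a) Put $A_0=A_{m+1}=\emptyset$. On $A_l\cup A_{l+1}$, the map $x\mapsto(y_k)_{k\ne l}$ is linear and preserves volume. Its image is the positive orthant, up to a null set. Taking $z=s_l$ in \eqref{parts} gives $Z_l+Z_{l+1}=\prod_{k\ne l}|s_k-s_l|^{-1}$.

(b) For $z$ inside $I_j$, let $s_l$ be the nearer endpoint. Drop the term $k=l$ from \eqref{parts} and use the same coordinates. This gives $Z_j\le|s_l-z|/|\omega(z)|\le r_j/(2|\omega(z)|)$.

(c) Under the density proportional to $e^{-r\cdot x}$ on $A_l\cup A_{l+1}$, the $y_k$ with $k\ne l$ are independent. The set $A_{l+1}$ is the event $\sum_{k>l}y_k>\sum_{k<l}y_k$. Its conditional probability given $y_k$ increases in $y_k$ if $k>l$ and decreases if $k<l$. Its covariance with $\psi(y_k)$ is therefore nonnegative in the first case and nonpositive in the second.

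(d) We have $M_{ji}=\E_jx_i$. Put $b_k=a_1+\dots+a_k$ and $d_{j,k}=\E_j(x_k-x_{k+1})$, with $b_0=0$ and $d_{0,k}=d_{m+1,k}=0$. Sum $a\cdot x$ by parts with $z=(b_{j-1}+b_j)/2$, and use
\[
2a_j(b_k-z)=(b_k-b_{j-1})^2-(b_k-b_j)^2 .
\]
This gives
\[
2a^\top Ma=\sum_{k=0}^m\sum_{j=1}^md_{j,k}\bigl[(b_k-b_{j-1})^2-(b_k-b_j)^2\bigr]=\sum_{k,l=0}^m(b_k-b_l)^2(d_{l+1,k}-d_{l,k}).
\]
Here $d_{j,k}=\E_jy_k$ for $j\le k$, and $d_{j,k}=-\E_jy_k$ for $j>k$. So $d_{l+1,k}\ge d_{l,k}$ whenever $l\ne k$: this follows from (c) if $1\le l<m$, and is immediate if $l\in\{0,m\}$. The terms with $l=k$ vanish. \hfill$\square$

\section{Proof of Lemma 2}
For later use we also construct a smooth function $V\ge0$ on $(0,\infty)^m$, homogeneous of degree zero, such that
\begin{equation}\label{lyap}
V(w)=0\iff w\circ\Delta\propto\rho,\qquad \nabla V(w)\cdot p(w\circ\Delta)<0\ \text{ if }V(w)>0 .
\end{equation}

\st{The case $X=U$.} Define $F:(0,\infty)^m\to\mathbb R^m$ by $F_j(r)=\log(r_j/Z_j(r))$. By Lemma 1(d), its Jacobian $\operatorname{diag}(1/r)+M$ has a positive definite quadratic form. So $F$ is injective and a local diffeomorphism. By \eqref{crude},
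\[
r_j^{m+1}/(m-1)!\le e^{F_j(r)}\le r_j^2|r|^{m-1},
\]
so preimages of compact sets are compact. The image is thus open and closed, and $F$ is a diffeomorphism onto $\mathbb R^m$. By homogeneity, $\rho$ is the normalization of $F^{-1}(\log\Delta)$.

For $V$ we use the Lyapunov function of Hofbauer and Sandholm for logit dynamics in stable games \cite{hs}. Let $u$ and $q$ be the probability vectors with $u\propto w\circ\Delta$ and $q_j\propto\Delta_jZ_j(u)$. Put $V=\sum_ju_j\log(u_j/q_j)$, which vanishes exactly when $u=\rho$.

Moving $w$ in direction $p(w\circ\Delta)$ moves $u$ in a positive multiple of the direction $a=q-u$. Along $a$, the derivative of $\log q_j$ is $q^\top Ma-(Ma)_j$. Hence the derivative of $V$ is
\[
\sum_j(q_j-u_j)\log(u_j/q_j)-a^\top Ma,
\]
which is negative unless $q=u$.

\st{The case $X=D$.} Let $\xi_j$ be independent standard exponentials. Then $p_j(r)$ is the probability that $\xi_j/r_j$ is the largest of these ratios. Put
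\[
W(w)=\E\max_j\log\frac{\xi_j|w|}{w_j\Delta_j},\qquad\text{so that}\qquad \partial_jW=\frac1{|w|}-\frac{p_j(w\circ\Delta)}{w_j}.
\]
On the simplex, $W$ tends to infinity at the boundary. It is strictly convex there, because $-\log$ is strictly convex and each index attains the maximum with positive probability. So it has a unique critical point on the simplex, characterized by $p(w\circ\Delta)=w$. This equation is \eqref{fp} with $\rho\propto w\circ\Delta$. At other points of the simplex, $\nabla W\cdot p=1-\sum_jp_j^2/w_j<0$. Take $V=W-\min W$. \hfill$\square$

\section{Proof of Theorem 1}
Let $\Theta_j$ be the part of $\Theta^X$ where $j$ is optimal. Arm $j$ is played in round $t+1$ with probability $\pi_j(t)=Q_t(\Theta_j)/Q_t(\Theta^X)$. We generate in advance an infinite table of rewards for each arm. Take $\eta>0$ so small that $8\eta<\min_{i\ne i^*}\Delta_i$ and the cube $B=\{\|\theta-\mu\|_\infty<\eta\}$ lies in $\Theta_{i^*}$.

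\st{Step 1: Integrability.} This step adapts the inverse-probability arguments of \cite{ag,wc}. Let
\[
o_{i,\nu}=\frac{Q_t(|\theta_i-\mu_i|\ge\eta)}{Q_t(|\theta_i-\mu_i|<\eta)}\qquad\text{when }\nu_i=\nu .
\]
This is a function of table $i$ alone. Put $z=\sqrt\nu(\hat\mu_i-\mu_i)$ and $h=\eta\sqrt\nu/2$, and let $\xi$ be standard normal. The denominator is $\PP(|z+\xi|<2h\mid z)$.

If $|z|\le h$, then $o_{i,\nu}\le e^{-h^2/2}/\PP(|\xi|<h)$. If $|z|>h$, the denominator is at least
\[
e^{-(|z|-h)^2/2}\PP(|\xi|<h)\ge e^{-(z^2-h^2)/2}\PP(|\xi|<h).
\]
In both cases $o_{i,\nu}\lesssim e^{(z^2-h^2)/2}$. Since $z\sim N(-\mu_i/\sqrt\nu,1-1/\nu)$, we have $\E e^{z^2/2}=\sqrt\nu\,e^{\mu_i^2/2}$. With $\alpha=\eta^2/16$, independence of the tables shows that
\[
Y=\prod_i\Bigl(1+\sum_{\nu\ge1}e^{\alpha\nu}o_{i,\nu}\Bigr)
\]
has finite mean. At all times,
\begin{equation}\label{Y}
Q_t(B)\ge1/Y,\qquad Q_t(|\theta_i-\mu_i|\ge\eta)\le Ye^{-\alpha\nu_i}.
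\end{equation}

For $j\ne i^*$, the event $\Theta_j$ requires $\theta_j$ or $\theta_{i^*}$ to deviate by at least $\eta$. Using $1/Q_t(\Theta^X)\le\pi_{i^*}/Q_t(B)$, we get
\[
\pi_j\le Y^2e^{-\alpha\nu_j}+\pi_{i^*}\,o_{i^*,\nu_{i^*}}\prod_{i\ne i^*}\bigl(1+\sup_\nu o_{i,\nu}\bigr).
\]
The first term is at most $1/T$ once $\nu_j\ge\alpha^{-1}\log(Y^2T)$. Given the tables, the sum of the second term over all rounds has mean at most $Y$, because $i^*$ is played at most once at each value of $\nu_{i^*}$. Hence
\begin{equation}\label{ui}
\sup_T\E\bigl(N_j(T)-\alpha^{-1}\log T\bigr)^+\le\E[2\alpha^{-1}\log Y+1+Y]<\infty .
\end{equation}

So almost sure convergence of $R(T)/\log T$ implies convergence in $L^1$. Markov's inequality and Borel--Cantelli along powers of two also give $N_j(t)=o(t)$ and $\nu_{i^*}\sim t$ almost surely.

From now on, fix tables that obey the strong law and have $Y<\infty$ for all small rational $\eta$. Constants may depend on these tables and on $\eta$.

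\st{Step 2: The posterior of a dominated cluster.} Fix $C\ne C^*$ with arms $1,\dots,m$. Write $\nu=(\nu_1,\dots,\nu_m)$ and $\pi_C=\sum_{j\in C}\pi_j$. Let $W=\max_{i\notin C}\theta_i$. Let $\Omega$ be the event that the other clusters are unimodal if $X=U$, and the sure event if $X=D$. Then
\[
Q_t(\Theta_j)=\int_\Omega G_j(W)\,dQ_t,
\]
where $G_j(v)=Q_t(\theta_C-v\mathbf 1\in A_j)$ is decreasing in $v$. We have
\begin{equation}\label{G}
G_j(v)=\Phi(v)\int_{A_j}e^{-\sum_i\nu_i[(v-\hat\mu_i)x_i+x_i^2/2]}\,dx,\qquad
\Phi(v)=\prod_{i\in C}\sqrt{\frac{\nu_i}{2\pi}}\,e^{-\nu_i(v-\hat\mu_i)^2/2}.
\end{equation}
For $|v-\mu^*|\le\eta$ and $x\ge0$, there are positive constants $c,c'$ with
\[
c\nu_ix-c'\le\nu_i[(v-\hat\mu_i)x+x^2/2]\le c'\bigl(\nu_ix+(\nu_ix)^2\bigr).
\]
Indeed $\hat\mu_i$ is bounded, $v-\hat\mu_i\ge c$ for large $\nu_i$, and the quadratic term handles the finitely many other counts. By Fact 2, uniformly in the counts,
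\begin{equation}\label{G2}
G_j(v)\asymp\Phi(v)Z_j(\nu)\qquad(|v-\mu^*|\le\eta).
\end{equation}

By \eqref{Y} with $\eta/2$, the range $|W-\mu^*|\le\eta/2$ contributes $\gtrsim G_j(\mu^*+\eta/2)$ to $Q_t(\Theta_j)$. If $|\nu|$ stayed bounded, $\pi_j$ would be bounded below. So $|\nu|\to\infty$ by the conditional Borel--Cantelli lemma.

Both tails in $W$ are negligible compared with this contribution. The range $W>\mu^*+\eta$ contributes at most $G_j(\mu^*+\eta)\lesssim e^{-c|\nu|}G_j(\mu^*+\eta/2)$, by \eqref{G2}. The range $W<\mu^*-\eta$ contributes at most $Ye^{-\alpha\nu_{i^*}}$, whereas $G_j(\mu^*+\eta/2)\ge e^{-O(|\nu|)}=e^{-o(t)}$. Thus, eventually,
\begin{equation}\label{rough}
\pi_j/\pi_C\asymp p_j(\nu).
\end{equation}

Suppose in addition that $\min_i\nu_i\to\infty$. For $|v-\mu^*|\le\eta$, put $r_i=\nu_i(v-\hat\mu_i)$. Then $|r_i/\nu_i-\Delta_i|\le2\eta$ eventually. Also $\sum_i\nu_ix_i^2\le(r\cdot x)^2\max_i\nu_i/r_i^2$, and this maximum tends to zero. By Fact 2, the integral in \eqref{G} is $(1+o(1))Z_j(r)$, uniformly in $v$. Use monotonicity and homogeneity of $Z_j$, and let $\eta\downarrow0$. We obtain
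\begin{equation}\label{fine}
\pi_j/\pi_C=p_j(\nu\circ\Delta)+o(1),\qquad \log\pi_C\sim-\tfrac12\sum_{i\in C}\nu_i\Delta_i^2 .
\end{equation}

\st{Step 3: Convergence of the urn.} Index the visits to $C$ by $k=|\nu|$. Given the past and the choice of $C$, the arm $J_k$ has law $(\pi_j/\pi_C)_j$. By \eqref{crude} and \eqref{rough},
\[
\pi_j/\pi_C\lesssim(\min_i\nu_i/k)\,(k/\nu_j)^m .
\]
Call arm $j$ \emph{rare} if $\nu_j<k/(8m)$. There is $\delta>0$ such that, eventually, $\min_i\nu_i<\delta k$ makes $J_k$ rare with conditional probability at least $1/2$.

At most $\ell/4$ of the visits $k\in[\ell,2\ell)$ can go to rare arms. By the martingale strong law, the corresponding conditional probabilities sum to at most $\ell/4+o(\ell)$. So for large $\ell$, some visit in this range has $\min_i\nu_i\ge\delta\ell$. Counts never decrease, so $w_k=\nu/k$ stays in a compact subset of the open simplex. In particular \eqref{fine} holds.

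Let $D(w)=-\nabla V(w)\cdot p(w\circ\Delta)$, with $V$ from \eqref{lyap}. Taylor's formula gives
\[
V(w_{k+1})-V(w_k)=\frac{-D(w_k)+\xi_k+o(1)}k,
\]
where $\xi_k$ is $\partial_{J_k}V(w_k)$ minus its conditional mean. The conditional variances are bounded along almost every path, so $\sum_k\xi_k/k$ converges.

Fix $\varepsilon>0$. On the compact set above, $D$ is bounded away from zero where $V\ge\varepsilon$. Since $\sum1/k=\infty$, the sequence $V(w_k)$ is below $\varepsilon$ infinitely often. Eventually it cannot climb from there to $2\varepsilon$, because its increments and the tails of $\sum\xi_k/k$ tend to zero. Thus $V(w_k)\to0$, and the regret shares tend to $\rho^X$.

Fact 4 and \eqref{fine} now give $\sum_{i\in C}N_i(T)\Delta_i^2\sim2\log T$. Hence the regret in $C$ is asymptotic to $2\log T/(\rho^X\cdot\Delta)$.

\st{Step 4: The optimal cluster.} Let $j\in\mathcal N^X$. Raising coordinate $j$ of a point of $B$ above $\mu^*+\eta$ gives a point of $\Theta_j$. Hence
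\[
Y^{-1}Q_t(\theta_j>\mu^*+\eta)\le\pi_j\le YQ_t(\theta_j>\mu^*-\eta)+Y^2e^{-\alpha\nu_{i^*}} .
\]
The left side forces $N_j\to\infty$. Since $N_j=o(\nu_{i^*})$ and $\eta$ is arbitrary, $\log\pi_j\sim-N_j\Delta_j^2/2$. Fact 4 gives $N_j(T)\sim2\log T/\Delta_j^2$.

Finally let $X=U$, and let $j$ be any other suboptimal arm of $C^*$. Let $l$ be the neighbor of $i^*$ on the side of $j$. On $\Theta_j$ we have $\theta_j>\theta_l>\theta_{i^*}$. Split according to whether $\theta_{i^*}>\mu^*-\eta'$, for a small $\eta'\le\eta$, and use the asymptotics of $N_l$. For every $\varepsilon'>0$, this gives eventually
\[
\pi_j(t)\le t^{-1+\varepsilon'}e^{-\alpha N_j(t)}+e^{-ct},\qquad c=c(\varepsilon')>0 .
\]
So $\sum_t\pi_j(t)\mathbf 1\{N_j(t)\ge\varepsilon\log t\}<\infty$ for every $\varepsilon>0$. The conditional Borel--Cantelli lemma gives $N_j(T)=o(\log T)$. \hfill$\square$

\section{Proof of Theorem 2}
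\st{Step 1: The general bound.} Apply Lemma 1 at $r=\rho=\rho^U(\Delta)$. By \eqref{fp}, a suitable multiple $P$ of $\omega$ has zeros $0=s_0<\dots<s_m=1$ and satisfies
\begin{equation}\label{P}
|P|\le\frac{\Delta_j}2\ \text{ on }I_j,\qquad \frac1{|P'(s_k)|}=\frac{\rho_k}{\Delta_k}+\frac{\rho_{k+1}}{\Delta_{k+1}} .
\end{equation}
Terms with index $0$ or $m+1$ are omitted. An admissible vector is largest at an end, so we may assume $\Delta_1=\max_j\Delta_j=1$. Markov's inequality gives $1/\rho_1=|P'(0)|\le(m+1)^2$. Finally, $\eff_U\ge\rho_1$.

\st{Step 2: The solvable family.} Let $b\in\{0,2\}$, $d=m+b+1$ and $\vartheta=\pi/d$. The zeros of $\mathsf T_d$ are $t_k=-\cos((k+\frac12)\vartheta)$ for $0\le k<d$, and $|\mathsf T_d'(t_k)|=d/\sin((k+\frac12)\vartheta)$.

Take $s_j=t_{j+b}-t_b$, so that $r_j\propto\sin((j+b)\vartheta)$. Then $1/|\omega'(s_j)|\propto f((j+b+\frac12)\vartheta)$, where
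\[
f(\phi)=\sin\phi\prod_{l=0}^{b-1}\bigl(\cos((l+\tfrac12)\vartheta)-\cos\phi\bigr).
\]
Put $g(\phi)=\sin\phi\prod_{l=1}^b(\cos l\vartheta-\cos\phi)$. The function $g(\phi-\vartheta/2)+g(\phi+\vartheta/2)$ is a sine polynomial of degree at most $b+1$. It vanishes at $(l+\frac12)\vartheta$ for $0\le l<b$ and is positive at $(b+\frac12)\vartheta$. So it is a positive multiple of $f$.

Since $g(b\vartheta)=0$, the recursion in Lemma 1(a) gives $Z_j\propto g((j+b)\vartheta)$. Thus $\rho_j\propto\sin((j+b)\vartheta)$ solves \eqref{fp} for
\[
\Delta_j\propto\prod_{l=1}^b\bigl(\cos l\vartheta-\cos((j+b)\vartheta)\bigr)^{-1}.
\]
The case $b=0$ is the sine law of Section 6, and $b=2$ gives \eqref{profile}.

For $b=2$, put $i=j+2$. Then
\[
\frac{\Delta_j}{\Delta_1}\le\Bigl(\frac{1-\cos3\vartheta}{1-\cos i\vartheta}\Bigr)^2\lesssim i^{-4},\qquad \frac{\Delta_m}{\Delta_1}\gtrsim m^{-4}.
\]
For fixed $i$, the ratio $\Delta_j/\Delta_1$ tends to $40/((i^2-1)(i^2-4))$. Also $\sum_{i=3}^{m+2}\sin i\vartheta\sim2/\vartheta$. By dominated convergence,
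\[
\eff_U\sim\frac{\vartheta^2}2\sum_{i\ge3}\frac{40i}{(i^2-1)(i^2-4)}=\frac{5\vartheta^2}2 .
\]
The series telescopes, since its term equals $\frac{20}3\bigl(\frac1{i-2}-\frac1{i-1}-\frac1{i+1}+\frac1{i+2}\bigr)$. \hfill$\square$

\section{Proof of Lemma 3}
\st{Step 1: Removing the last arms.} Let $\rho=\rho^U(\Delta)$. For $j\le k$, integrating out $x_{k+1},\dots,x_m$ gives
\[
Z_j(\rho)=Z_j(\rho_1,\dots,\rho_k)\,\E_j\psi(x_k).
\]
Here $\psi$ is bounded, increasing and independent of $j$, and $\E_j$ refers to the $k$-arm cone. In that cone $x_k=y_k$. So $\phi_j=\log\E_j\psi(x_k)$ is nondecreasing in $j$, by Lemma 1(c). By \eqref{fp},
\[
(\rho_1,\dots,\rho_k)/s_k=\rho^U\bigl((\Delta_je^{\phi_j})_{j\le k}\bigr).
\]
It therefore suffices to show that the partial sums of $r(\tau)=\rho^U((\Delta_je^{\tau\phi_j})_{j\le k})$ are nonincreasing in $\tau\in[0,1]$. From here on, $s_l$, $I_j$ and $Z_j$ refer to $r(\tau)$, and a dot denotes $d/d\tau$.

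\st{Step 2: An orthogonality relation.} Put $\Lambda_l=Z_l+Z_{l+1}$. The $k$th divided difference of a polynomial $F$ of degree at most $k-1$ is zero. By Lemma 1(a),
\begin{equation}\label{orth}
\sum_{j=1}^k(-1)^jZ_j\int_{I_j}F'=\sum_{l=0}^k(-1)^l\Lambda_lF(s_l)=0 .
\end{equation}

Suppose that $\dot s_h>0$ at some $\tau$. Choose $0<\varepsilon<\dot s_h$ so that all $\delta_l=\dot s_l-\varepsilon$ are nonzero. Then $\delta_0,\delta_k<0<\delta_h$.

Differentiate \eqref{orth} in $\tau$ and put $f=F'$. By \eqref{fp}, $\dot Z_j/Z_j$ equals $\dot r_j/r_j-\phi_j$ plus a term independent of $j$. Add suitable multiples of the first sum in \eqref{orth} for $F$ and of the second sum for $f$. For every polynomial $f$ of degree at most $k-2$, we obtain
\begin{equation}\label{meas}
\sum_{j=1}^k(-1)^jZ_j\Bigl(\frac{\delta_j-\delta_{j-1}}{r_j}+\phi_h-\phi_j\Bigr)\int_{I_j}f+\sum_{l=0}^k(-1)^l\Lambda_l\delta_lf(s_l)=0 .
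\end{equation}

\st{Step 3: Counting sign changes.} The left side integrates $f$ against a signed measure with $k+1$ nonzero atoms and a constant density between consecutive atoms. Read the signs of these pieces from left to right, ignoring zeros.

If $\delta_{j-1}$ and $\delta_j$ have the same sign, there is exactly one sign change from the atom at $s_{j-1}$ to the atom at $s_j$. Otherwise there are zero or two. There are zero if $\delta$ crosses upward and $j\le h$, or if it crosses downward and $j>h$. For $j\le h$, upward crossings outnumber downward ones by one. For $j>h$ the opposite holds. So there are at most $k-2$ sign changes.

Choose a point weakly separating the two pieces at each change, and let $f$ have exactly these zeros, with multiplicity. After a choice of overall sign, each piece contributes a nonnegative amount to \eqref{meas}. Some atom contributes a positive amount, since $f$ has at most $k-2$ zeros. This is a contradiction. \hfill$\square$

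\section{Proof of Theorem 3}
Put $\lambda=\sqrt{m\log m}$, so that the claimed order is $m^2/\lambda$. We have $\mathcal N^U\subseteq\mathcal N^D$, and every admissible vector occurs with $C^*=\{i^*\}$. It therefore suffices to show
\[
\sup_{\Delta\text{ admissible}}\eff_D(\Delta)/\eff_U(\Delta)\asymp m^2/\lambda .
\]
This supremum lies between $1/m$ and $(m+1)^2$, so we may assume that $m$ is large.

Normalize $\max_j\Delta_j=1$. Let $P$ and $s_l$ be as in \eqref{P}. Since $|P'(0)|=\Delta_1/s_1$, we have for $y>0$
\begin{equation}\label{g}
g(y):=\log\frac{|P(-y)|}{\Delta_1}=\log\frac y{s_1}+\sum_{l=1}^m\log\Bigl(1+\frac y{s_l}\Bigr).
\end{equation}

\subsection{Lower bound}
Let $k=\lceil\lambda\rceil$. Take for $\Delta_1,\dots,\Delta_k$ the $k$-arm gaps \eqref{profile}, with $\Delta_1=1$. Take any $\Delta_{k+1}>\dots>\Delta_m$ in $[e^{-k},2e^{-k}]$. Since $\Delta_k\gtrsim k^{-4}$, the whole vector is strictly decreasing and hence admissible.

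\st{Step 1: $\eff_D\gtrsim1/k$.} Let $\rho=\rho^D$ and $\gamma=\rho_1/\rho_m\ge1$. In Fact 3 we have $H(\rho_m)\le1/\rho_m$. For $x\ge\log(2m)/\rho_m$ we have $\prod_{i\ne1}(1-e^{-\rho_ix})\ge1/2$, so $H(\rho_1)\ge(2m)^{-\gamma}/(2\rho_1)$. Hence
\[
e^k/2\le\Delta_1/\Delta_m=H(\rho_m)/H(\rho_1)\le2\gamma(2m)^\gamma,
\]
which gives $\gamma\gtrsim k/\log m$. Fact 3 also gives $\rho_j\le2\rho_m$ for $j>k$. Therefore $1\le\rho_1(k+2m/\gamma)\lesssim k\rho_1$, and $\eff_D\ge\rho_1\gtrsim1/k$.

\st{Step 2: $s_k\lesssim k^2/m^2$.} We locate the zeros from an upper bound on $|P|$ and lower bounds on $|P'(s_l)|$, as in Blatt's discrepancy method \cite{blatt}. By \eqref{P}, $\sum_l1/|P'(s_l)|\le2e^k$. Lagrange interpolation of $\mathsf T_m(1-2z)$ at the $s_l$, evaluated at $z=-y$, gives the first inequality below. Fact 1 gives the second:
\[
\frac{y}{2e^k}\mathsf T_m(1+2y)\le|P(-y)|\le\mathsf T_{m+1}(1+2y).
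\]
Take $y=(13k/m)^2$, which tends to zero. For large $m$ and $u\in\{1,2,4\}$, these bounds give $|g(u^2y)-26uk|\le2k$. Hence
\[
g(16y)-4g(4y)+3g(y)\le-26k+16k=-10k .
\]
A zero $s$ of $P$ contributes
\[
\log\frac{s+16y}{s+4y}-3\log\frac{s+4y}{s+y}
\]
to the left side. This is always greater than $-5$. It is also at least $\frac{12y}{s+16y}-\frac{9y}{s+y}$, which is nonnegative for $s\ge44y$. So at least $2k$ zeros lie below $44y$, and $s_k<44y$.

\st{Step 3: $\eff_U\lesssim m^{-2}$.} The gaps decrease. Summation by parts, Lemma 3 and Theorem 2 give
\[
\sum_{j\le k}\rho_j^U\Delta_j\le s_k\,\eff_U(\Delta_1,\dots,\Delta_k)\lesssim s_k/k^2\lesssim m^{-2}.
\]
The other arms add at most $2e^{-k}$. Together with Step 1, this gives $\eff_D/\eff_U\gtrsim m^2/\lambda$.

\subsection{Upper bound}
Let $\Delta$ be admissible. Arms with $\Delta_j<m^{-2}$ contribute at most $m^{-2}\le4\eff_U$ to $\eff_D$, by Theorem 2. The remaining arms can be split into an initial segment $1,\dots,h_0$ on which $\Delta$ decreases and a final segment on which it increases. By reflection, it suffices to prove
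\begin{equation}\label{goal}
S:=\sum_{j\le h_0}\rho_j^D\Delta_j\lesssim\frac{m^2}\lambda\,\eff_U .
\end{equation}
We may assume $h_0\ge1$. We do not assume $\Delta_1=1$.

Put $\bar\rho=\max_j\rho_j^D$, so that $S\le\bar\rho\sum_{j\le h_0}\Delta_j$. By summation by parts, \eqref{goal} follows if
\begin{equation}\label{goal2}
s_h\gtrsim h\,\bar\rho\lambda/m^2\qquad(1\le h\le h_0).
\end{equation}

\st{Step 1: A first bound on the zeros.} The arms with $\Delta_j\le\Delta_1$ form an initial segment. If its $\rho^U$-mass is below $1/2$, then $\eff_U\ge\Delta_1/2\ge S/2$ and \eqref{goal} holds.

Otherwise $|P|\le\Delta_1$ on $[0,1/2]$, and Fact 1 gives $g(y)\lesssim m\sqrt y$. By \eqref{g}, $g(s_h)\ge h\log2$. Hence
\begin{equation}\label{zeros}
s_h\gtrsim h^2/m^2\qquad(1\le h\le m).
\end{equation}
This proves \eqref{goal2} if $\bar\rho\le100/\lambda$. From now on let $\bar\rho>100/\lambda$. Put $L=\lambda/25$ and $k=\lfloor2/\bar\rho\rfloor\le L/2$.

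\st{Step 2: At most $k$ gaps exceed $e^{-L}$.} By Fact 3, an arm $j_*$ with $\rho^D_{j_*}=\bar\rho$ has gap $1$. If $\rho_j^D\le\bar\rho/2$, then
\[
\frac1{\Delta_j}\ge\frac{H(\bar\rho/2)}{H(\bar\rho)}=\E\bigl[1+e^{\bar\rho\xi/2}\bigr],
\]
where $\xi$ has density proportional to $e^{-\bar\rho x}\prod_{i\ne j_*}(1-e^{-\rho_i^Dx})$ on $(0,\infty)$.

Put $x_0=\lambda/(5\bar\rho)\le(m\log m)/5$. At least $m/2$ arms other than $j_*$ have $\rho_i^D\le2/m$. Since $v/(e^{vx}-1)\ge e^{-vx}/x$, the logarithmic derivative of the density on $(0,x_0]$ is at least
\[
-\bar\rho+\frac{m^{3/5}}{2x_0}=\bar\rho\Bigl(\frac{5m^{3/5}}{2\lambda}-1\Bigr)>0 .
\]
So $\PP(\xi\ge x_0/2)\ge1/2$, and $1/\Delta_j\ge e^{\lambda/20}/2\ge e^L$. At most $k$ arms have $\rho_j^D>\bar\rho/2$, which proves the claim.

\st{Step 3: Few zeros lie near the end.} The arms with $\Delta_j\le e^{-L}$ form an interval $q+1,\dots,q'$, with $1\le h_0\le q\le k$ and $q'\ge m-k$. By \eqref{P}, $|P|\le e^{-L}$ on $[s_q,s_{q'}]$. By \eqref{zeros}, $s_{q'}\ge c_1$ for an absolute constant $c_1>0$. If $s_q\le c_1/2$, Fact 1 gives
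\[
m^{-2}\le\Delta_1\le|P(-s_q)|\le\exp\bigl(-L+O(m\sqrt{s_q})\bigr).
\]
In either case, $s_q\ge a:=c_2L^2/m^2$ for an absolute constant $c_2>0$. So at most $k$ zeros lie in $[0,a)$.

\st{Step 4: An improved bound on the zeros.} Put $w=ak/L\le a/2$. We claim that $s_h\gtrsim h^2w/k^2$ for $1\le h\le k$. This is clear if $s_h\ge w$, so assume $s_h<w$.

Factor $P=P_0P_1$, where $P_1(z)=\prod_{s_l\ge a}(1-z/s_l)$ and $\deg P_0\le k$. Let $\beta=\sum_{s_l\ge a}1/s_l$. Since $s_1\le a$, equation \eqref{g} and Step 1 give
\[
a\beta\log2\le g(a)\lesssim m\sqrt a\lesssim L .
\]
Thus $|\log P_1|\le2w\beta\lesssim k$ on $[-w,w]$. It follows that $|P_0|\le\Delta_1e^{O(k)}$ on $[0,w]$. Applying Fact 1 to $P_0$ gives $|P(-w)|\le\Delta_1e^{O(k)}$. All zeros of $P$ are nonnegative, so the same bound holds on the complex disc $|z|\le w$.

The function $\log(|P(w\zeta^2)|/\Delta_1)$ is subharmonic on the upper half of the unit disc. It is at most $0$ on the diameter and at most $O(k)$ on the arc. The harmonic measure of the arc is $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$, which equals $\frac4\pi\arctan v$ at $\zeta=iv$. The maximum principle at $v=\sqrt{s_h/w}$ gives
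\[
h\log2\le g(s_h)\lesssim k\sqrt{s_h/w},
\]
which proves the claim.

Finally, $w/k^2\asymp L/(km^2)\gtrsim\bar\rho\lambda/m^2$ and $h_0\le k$. This gives \eqref{goal2} and completes the proof. \hfill$\square$

\end{document}
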